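# On the least penalty parameter for saddle points of nonlinear second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou and Chen proved that a KKT point of a nonlinear second-order cone program satisfying the second-order sufficient condition is a local saddle point of the augmented Lagrangian for some penalty parameter. We determine how large this parameter must be. Fix the constraints, the point, the multiplier and a bound on the Hessian of the Lagrangian, and let $\alpha\in(0,1]$ be a modulus in the second-order condition. Without any constraint qualification, a parameter of order $\alpha^{-\theta}$ suffices, where $\theta$ depends only on the linear system defining the critical cone. This order is necessary for some objectives whenever the Hessian bound exceeds the norm of the sigma-term and the critical cone is not $\{0\}$, a half-space or the whole space. With $J$ cones, $\theta$ is either $1$ or a rational number in $[3,2^{J+1}-1]$, and every rational number $\theta\ge3$ occurs for some problem. If the multiplier may be chosen, the worst exponent is exactly $2^J-1$. We also bound the parameter for global saddle points, under the boundedness assumptions of Zhou and Chen, when all solutions satisfy the second-order condition with a common multiplier.

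**Keywords** Local and global saddle points · Augmented Lagrangian · Least penalty parameter · Second-order sufficient conditions · Hölder error bounds

**Mathematics Subject Classification** 90C26 · 90C46

## 1 Introduction

For $m\ge1$, the second-order cone in $\mathbb R^{m+1}$ is the self-dual cone
$$\{(z_1,z_2)\in\mathbb R\times\mathbb R^m\mid \|z_2\|\le z_1\}.$$
Given $J\ge1$ such cones $\mathcal K_j\subset\mathbb R^{m_j+1}$, we study the problem
$$\min\ f(x)\quad\text{s.t.}\quad g_j(x)\in\mathcal K_j\ \ (j=1,\dots,J),\qquad h(x)=0,\tag{1}$$
where $f$, $g_j$ and $h$ are twice continuously differentiable on $\mathbb R^n$.

Saddle points of the augmented Lagrangian allow one to replace a nonconvex constrained problem by a single unconstrained minimization. For nonlinear programming, their existence under second-order conditions is classical [2,13]. Shapiro and Sun [15] treated cone constraints. Zhou and Chen [17, Theorem 2.3] proved for (1) that the second-order sufficient condition, including the sigma-term, yields a local saddle point for *some* penalty parameter $c>0$. They then passed from local to global saddle points [17, Theorem 3.1]. Later, Hang, Mordukhovich and Sarabi [7] showed, for one cone, that this condition is equivalent to quadratic growth of the augmented Lagrangian for large $c$. Dolgopolik [4,5] turned the passage from local to global into necessary and sufficient localization principles.

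These results do not say how fast $c$ must grow as the second-order condition weakens. For equality constraints, an elementary matrix estimate gives $c=O(1/\alpha)$, where $\alpha$ is the modulus in that condition. We know of no corresponding sharp estimate when the critical cone is nonpolyhedral.

This paper keeps the hypotheses of [17, Theorem 2.3] and replaces "for some $c>0$" by a bound of optimal order. We attach an exponent $\theta$ to the constraints, the point and the multiplier. For objectives with a common bound on the Hessian of the Lagrangian, we prove the following.

- A parameter of order $\alpha^{-\theta}$ suffices. If the Hessian is uniformly Lipschitz, it works on a ball of radius of order $\alpha^\theta$ (Theorem 2.2).
- The order $\alpha^{-\theta}$ is optimal for each individual constraint system, apart from three trivial critical cones, once the Hessian bound exceeds the norm of the sigma-term (Theorem 2.3).
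- The possible exponents are exactly $1$ and the rational numbers $\theta\ge3$. A tangent cone test decides whether $\theta=1$ (Theorems 3.1 and 3.2).
- With $J$ cones, the worst exponent is $2^{J+1}-1$ for a prescribed multiplier and $2^J-1$ for the best multiplier (Theorems 3.1–3.3 and Example 3.1).

In particular, the least parameter can be doubly exponential in $J$, even with linear constraints, a Slater point, a unique multiplier and $\alpha=1/2$.

The proofs use two known tools: the second-order expansion of the augmented Lagrangian [7,15,17], and the Hölder error bounds of Sturm [16], Luo and Sturm [10] and Lourenço [9]. We prove the versions that we need. The new step is to show that the error bound exponent of the critical system determines the penalty parameter from above and from below.

We finish with notation. We write $\Pi_K$ for the projection onto a closed convex set $K$, $T_K(y)$ for its tangent cone, and $\mathbb B(x,\delta)$ for a closed ball. An unsubscripted $\kappa$ in a proof is a positive constant that may change from line to line. Put $g=(g_1,\dots,g_J)$ and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_J$. The Lagrangian is $L(x,\lambda,\mu)=f(x)+\langle\mu,h(x)\rangle-\langle\lambda,g(x)\rangle$, and the augmented Lagrangian is
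$$\mathcal L_c(x,\lambda,\mu)=f(x)+\langle\mu,h(x)\rangle+\frac c2\|h(x)\|^2+\frac c2\sum_{j=1}^J\Big[\operatorname{dist}^2\Big(g_j(x)-\frac{\lambda_j}c,\mathcal K_j\Big)-\Big\|\frac{\lambda_j}c\Big\|^2\Big].$$
Completing the square gives
$$\mathcal L_c(x,\lambda,\mu)=L(x,\lambda,\mu)+\frac c2\|h(x)\|^2+\min_{z\in\mathcal K}\Big\{\langle\lambda,z\rangle+\frac c2\|z-g(x)\|^2\Big\}.\tag{2}$$
Thus $\mathcal L_c$ is nondecreasing in $c$, and $\mathcal L_c(x,\lambda,\mu)\le f(x)$ for feasible $x$.

**Definition 1.1** A triple $(x^*,\lambda^*,\mu^*)$ is a *local saddle point* of $\mathcal L_c$ if
$$\mathcal L_c(x^*,\lambda,\mu)\le\mathcal L_c(x^*,\lambda^*,\mu^*)\le\mathcal L_c(x,\lambda^*,\mu^*)$$
for all $(\lambda,\mu)$ and all $x$ near $x^*$. It is a *global saddle point* if this holds for all $x$. The *least penalty parameter* $c^*(f)$ is the infimum of the $c>0$ for which the triple is a local saddle point.

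## 2 On local saddle points

Let $(x^*,\lambda^*,\mu^*)$ be a KKT triple. With $y_j=g_j(x^*)$, this means
$$\nabla_xL(x^*,\lambda^*,\mu^*)=0,\quad h(x^*)=0,\quad y_j,\lambda_j^*\in\mathcal K_j,\quad\langle\lambda_j^*,y_j\rangle=0 .$$
Then $\mathcal L_c(x^*,\lambda^*,\mu^*)=f(x^*)$. Hence the triple is a local saddle point exactly when $x^*$ is a local minimizer of $\mathcal L_c(\cdot,\lambda^*,\mu^*)$.

Put $G=(h,g)$, $A=\nabla G(x^*)$, and
$$D_j=T_{\mathcal K_j}(y_j)\cap\{\lambda_j^*\}^\perp,\qquad D=\{0\}\times D_1\times\dots\times D_J .$$
The critical cone and its residual are
$$\mathcal C=\{d\mid Ad\in D\},\qquad r(d)=\operatorname{dist}(Ad,D).$$
If $y_j=\lambda_j^*=0$, then $D_j=\mathcal K_j$. In every other case $D_j$ is a subspace, a half-space or a ray. So the number of nonpolyhedral factors of $D$ is
$$\nu=\#\{j\mid y_j=\lambda_j^*=0,\ m_j\ge2\}.$$

If $y_j$ and $\lambda_j^*$ are both nonzero, then $\lambda_j^*=\beta_j((y_j)_1,-(y_j)_2)$ with $\beta_j>0$. In that case let $P_j$ be the orthogonal projector onto $\{(0,\zeta)\mid\zeta\perp(y_j)_2\}$. Otherwise put $\beta_j=0$ and $P_j=0$. Define
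$$B=\nabla^2_{xx}L(x^*,\lambda^*,\mu^*),\qquad H=\sum_j\beta_j\nabla g_j(x^*)^TP_j\nabla g_j(x^*).$$
When $\beta_j>0$ and $w\in D_j$, we have $\|P_jw\|^2=\|w_2\|^2-w_1^2$. Thus $d^THd$ agrees on $\mathcal C$ with the sigma-term of [17]. The second-order sufficient condition of [17] says that, for some $\alpha>0$,
$$d^T(B+H)d\ge\alpha\|d\|^2\qquad\forall d\in\mathcal C.\tag{3}$$

We begin with two standard facts about a single cone. Inequalities like (a) underlie [9,10,16]; see also [3].

**Lemma 2.1** *Let $K$ be a second-order cone.*

(a) *For $s\in K\setminus\{0\}$ there is $\kappa>0$ such that $\operatorname{dist}^2(z,K\cap\{s\}^\perp)\le\kappa\|z\|\langle s,z\rangle$ for all $z\in K$.*

(b) *For $y\in K$ and $w\to0$,*
$$\operatorname{dist}(w,T_K(y))\le\operatorname{dist}(y+w,K)\le\operatorname{dist}(w,T_K(y))+O(\|w\|^2).$$

*Proof* Given a unit vector $\omega$, introduce orthogonal coordinates
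$$z=a\frac{(1,\omega)}{\sqrt2}+b\frac{(1,-\omega)}{\sqrt2}+(0,\zeta),\qquad\zeta\perp\omega.\tag{4}$$
In these coordinates $K=\{a\ge0,\ b\ge0,\ \|\zeta\|^2\le2ab\}$.

(a) If $s\in\operatorname{int}K$, then $\|z\|\le\kappa\langle s,z\rangle$ on $K$. Otherwise choose $\omega$ so that $s$ is a positive multiple of $(1,-\omega)$. Then $\langle s,z\rangle=\|s\|b$, and the squared distance equals $b^2+\|\zeta\|^2\le b(b+2a)\le3\|z\|b$.

(b) The first inequality follows from $K\subset y+T_K(y)$. For the second, we may assume $w\in T_K(y)$ by projecting. The claim is clear if $y=0$ or $y\in\operatorname{int}K$. Otherwise $z_1-\|z_2\|$ is smooth near $y$, so its value at $y+w$ is at least $-O(\|w\|^2)$. Increasing the first coordinate by $O(\|w\|^2)$ gives a point of $K$. □

For $c>0$ define
$$Q_c(d)=d^TBd+c\,r(d)^2+\sum_j\frac{c\beta_j}{c+\beta_j}\|P_j\nabla g_j(x^*)d\|^2 .$$
Write also
$$F_c(d)=\mathcal L_c(x^*+d,\lambda^*,\mu^*)-f(x^*),\qquad\ell(d)=L(x^*+d,\lambda^*,\mu^*)-f(x^*).$$
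Part (a) of the next lemma is an explicit form of the known expansion [7,15,17]. Part (b) is uniform in $c$.

**Lemma 2.2**

(a) *For fixed $c>0$, we have $2F_c(d)=Q_c(d)+o(\|d\|^2)$ as $d\to0$.*

(b) *There is $\kappa_0\ge1$, depending only on $g,h,x^*,\lambda^*$, such that for $c\ge1$ and $\|d\|\le1/(\kappa_0c)$,*
$$2F_c(d)\ge2\ell(d)+d^THd+\frac c4r(d)^2-\frac{\kappa_0}c\|d\|^2 .$$

*Proof* By (2),
$$2F_c(d)=2\ell(d)+c\|h(x^*+d)\|^2+\sum_j\psi_j(g_j(x^*+d)-y_j),$$
where
$$\psi_j(w)=\min_{z\in\mathcal K_j}\{2\langle\lambda_j^*,z\rangle+c\|z-y_j-w\|^2\}.$$
The minimizer is $z=\Pi_{\mathcal K_j}(y_j+w-\lambda_j^*/c)$. It equals $y_j$ when $w=0$, so $\|z-y_j\|\le\|w\|$. We claim that, for fixed $c$,
$$\psi_j(w)=c\operatorname{dist}^2(w,D_j)+\frac{c\beta_j}{c+\beta_j}\|P_jw\|^2+o(\|w\|^2).\tag{5}$$
We also claim that there is $\kappa_1$ such that, for $c\ge1$ and $\|w\|\le1/(\kappa_1c)$,
$$\psi_j(w)\ge\frac c2\operatorname{dist}^2(w,D_j)+\beta_j\|P_jw\|^2-\frac{\kappa_1}c\|w\|^2.\tag{6}$$

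*Case 1: $\lambda_j^*=0$.* Here $\psi_j(w)=c\operatorname{dist}^2(y_j+w,\mathcal K_j)$, and both claims follow from Lemma 2.1(b).

*Case 2: $y_j=0$, $\lambda_j^*\ne0$.* Let $w\neq0$. Lemma 2.1(a) and $\|z\|\le\|w\|$ give $2\langle\lambda_j^*,z\rangle\ge\tau\operatorname{dist}^2(z,D_j)$ with $\tau=2/(\kappa\|w\|)$. Since $\operatorname{dist}(w,D_j)\le\operatorname{dist}(z,D_j)+\|z-w\|$,
$$\frac{c\tau}{c+\tau}\operatorname{dist}^2(w,D_j)\le\psi_j(w)\le c\operatorname{dist}^2(w,D_j).$$
The upper bound comes from testing with $\Pi_{D_j}(w)$. Letting $\tau\to\infty$ gives (5), and requiring $\tau\ge c$ gives (6).

*Case 3: $y_j\ne0$, $\lambda_j^*\ne0$.* Put $\rho=\|y_j\|$ and $\beta=\beta_j$, and use (4) with $\omega=(y_j)_2/\|(y_j)_2\|$. In these coordinates,
$$y_j=(\rho,0,0),\quad\lambda_j^*=(0,\beta\rho,0),\quad z=(\rho+a,b,\zeta),\quad w=(a',b',\zeta').$$
Moreover $\operatorname{dist}(w,D_j)=|b'|$ and $\|P_jw\|=\|\zeta'\|$.

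Suppose $\|w\|\le\min\{\rho/2,\beta\rho/c\}$. Then $y_j+w-\lambda_j^*/c$ is not interior to $\mathcal K_j$, so $z$ lies on the boundary. Hence
$$b=\frac{\|\zeta\|^2}{2(\rho+a)}\le\frac{\|w\|^2}\rho,\qquad 2\langle\lambda_j^*,z\rangle=\frac{\beta\rho\|\zeta\|^2}{\rho+a}\ge\beta\|\zeta\|^2-\frac\beta\rho\|w\|^3 .$$
Minimizing $\beta\|\zeta\|^2+c\|\zeta-\zeta'\|^2$ over $\zeta$ yields
$$\psi_j(w)\ge c(b'-b)^2+\frac{c\beta}{c+\beta}\|\zeta'\|^2-\frac\beta\rho\|w\|^3 .$$
This gives "$\ge$" in (5). It also gives (6), because $(b'-b)^2\ge b'^2/2-b^2$ and $c\beta/(c+\beta)\ge\beta-\beta^2/c$. For "$\le$" in (5), test with $a=a'$, $\zeta=c\zeta'/(c+\beta)$ and $b=\|\zeta\|^2/(2(\rho+a))$.

Finally, let $w=G(x^*+d)-G(x^*)=Ad+O(\|d\|^2)$. Since $2\ell(d)=d^TBd+o(\|d\|^2)$, part (a) follows from (5). For (b), sum (6) and use
$$\operatorname{dist}^2(w,D)\ge\tfrac12r(d)^2-\kappa\|d\|^4,\qquad\sum_j\beta_j\|P_jw_j\|^2\ge d^THd-\kappa\|d\|^3 .$$
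Both $c\|d\|^4$ and $\|d\|^3$ are at most $\|d\|^2/c$ when $\|d\|\le1/c$. □

The expansion identifies the threshold directly.

**Theorem 2.1** *Suppose (3) holds. Then*
$$c^*(f)=\inf\{c>0\mid Q_c(d)\ge0\ \ \forall d\in\mathbb R^n\}.$$
*For every $c>c^*(f)$, the function $\mathcal L_c(\cdot,\lambda^*,\mu^*)$ has quadratic growth at $x^*$.*

*Proof* If $Q_c(d)<0$ for some $d$, then $x^*$ is not a local minimizer, by Lemma 2.2(a).

Now let $Q_{c'}\ge0$ and $c>c'$. Suppose $Q_c(d)\le0$ for some $d\neq0$. Every term of $Q_c(d)$ is nondecreasing in $c$, so $Q_c(d)=Q_{c'}(d)=0$. This forces $r(d)=0$ and $Hd=0$. Then $d\in\mathcal C$ and $d^T(B+H)d=0$, contradicting (3). Hence $Q_c$ has a positive minimum on the unit sphere, and Lemma 2.2(a) applies. □

To estimate this threshold, suppose $\mathcal C\ne\mathbb R^n$ and put
$$E(\varepsilon)=\max\{\operatorname{dist}(d,\mathcal C)\mid\|d\|\le1,\ r(d)\le\varepsilon\}.$$
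This function is semialgebraic. It tends to $0$ as $\varepsilon\downarrow0$, by compactness. It is at least a positive multiple of $\varepsilon$ for small $\varepsilon$, as one sees by scaling a fixed $d\notin\mathcal C$.

A positive semialgebraic function on an interval $(0,\varepsilon_0)$ is asymptotic at $0$ to a constant times a rational power [6]. Therefore
$$E(\varepsilon)=a\varepsilon^\gamma(1+o(1))\quad\text{with }a>0,\ \gamma\in\mathbb Q\cap(0,1].\tag{7}$$
If $\mathcal C=\mathbb R^n$, put $\gamma=1$. By homogeneity there is $\kappa_E>0$ with
$$\operatorname{dist}(d,\mathcal C)\le\kappa_E\,r(d)^\gamma\|d\|^{1-\gamma}\qquad\forall d\ne0.\tag{8}$$
When $\mathcal C\neq\mathbb R^n$, no larger exponent has this property.

**Definition 2.1** The *penalty exponent* is $\theta=2/\gamma-1$. It depends only on $A$ and $D$.

**Lemma 2.3** *Let $R$ be symmetric with $\|R\|\le N$, and suppose $d^TRd\ge\alpha\|d\|^2$ on $\mathcal C$, where $0<\alpha\le1$. Put $\kappa_2=\frac14(8(N+1)\kappa_E)^{2/\gamma}$. Then*
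$$d^TRd+\kappa_2\alpha^{-\theta}r(d)^2\ge\tfrac34\alpha\|d\|^2\qquad\forall d\in\mathbb R^n .$$

*Proof* Let $\|d\|=1$, $\bar d=\Pi_{\mathcal C}(d)$ and $R'=R-\alpha I$. Since $\bar d^TR'\bar d\ge0$ and $\|\bar d\|\le1$,
$$d^TR'd\ge(d-\bar d)^TR'(d+\bar d)\ge-2(N+1)\kappa_E\,r(d)^\gamma=-\frac\alpha4\Big(\frac{r(d)}{r_0}\Big)^\gamma,$$
where $r_0=(\alpha/(8(N+1)\kappa_E))^{1/\gamma}$. Now use $t^\gamma\le1+t^2$ and $\alpha/(4r_0^2)=\kappa_2\alpha^{-\theta}$. □

From now on the objective varies. Fix $g,h$, a feasible point $x^*$, a pair $(\lambda^*,\mu^*)$ satisfying the complementarity conditions, and $M>0$. Let $\mathcal F(\alpha)$ be the set of $C^2$ objectives for which $(x^*,\lambda^*,\mu^*)$ is a KKT triple, $\|B\|\le M$, and (3) holds. Every problem covered by [17, Theorem 2.3] belongs to such a class with $\alpha\le1$.

**Theorem 2.2** *There is $\bar\kappa\ge1$, depending only on $g,h,x^*,\lambda^*$ and $M$, with the following property. Let $0<\alpha\le1$ and $f\in\mathcal F(\alpha)$. Let $\delta_f>0$ be such that $\|\nabla^2_{xx}L(x,\lambda^*,\mu^*)-B\|\le\alpha/4$ on $\mathbb B(x^*,\delta_f)$. Then*
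$$\mathcal L_c(x,\lambda^*,\mu^*)\ge f(x^*)+\frac\alpha8\|x-x^*\|^2$$
*whenever*
$$c\ge\bar\kappa\alpha^{-\theta}\quad\text{and}\quad\|x-x^*\|\le\min\{\delta_f,\ \alpha^\theta/\bar\kappa\}.$$
*In particular, $c^*(f)\le\bar\kappa\alpha^{-\theta}$.*

*Proof* Take $\kappa_2$ from Lemma 2.3 with $N=M+\|H\|$, and put $\bar c=4\max\{\kappa_0,\kappa_2\}\alpha^{-\theta}$. Since $\theta\ge1$, we have $\kappa_0/\bar c\le\alpha/4$.

Let $\|d\|\le\min\{\delta_f,1/(\kappa_0\bar c)\}$. Taylor's formula gives $2\ell(d)\ge d^TBd-\frac\alpha4\|d\|^2$. By Lemmas 2.2(b) and 2.3,
$$2F_{\bar c}(d)\ge d^T(B+H)d+\frac{\bar c}4r(d)^2-\frac\alpha2\|d\|^2\ge\frac\alpha4\|d\|^2 .$$
Monotonicity in $c$ finishes the proof, with $\bar\kappa=4\kappa_0\max\{\kappa_0,\kappa_2\}$. □

If the Hessian of the Lagrangian is Lipschitz on a fixed ball with a fixed constant, then $\delta_f$ can be taken proportional to $\alpha$. The radius in Theorem 2.2 is then of order $\alpha^\theta$.

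We next show that $\theta$ is the correct exponent for each constraint system.

**Theorem 2.3** *Suppose $M>\|H\|$ and that $\mathcal C$ is not $\{0\}$, a half-space or $\mathbb R^n$. Then there are $\underline\kappa,\alpha_0>0$ such that, for every $\alpha\in(0,\alpha_0]$,*
$$\underline\kappa\,\alpha^{-\theta}\le\sup_{f\in\mathcal F(\alpha)}c^*(f)\le\bar\kappa\,\alpha^{-\theta}.$$
*The lower bound holds already for quadratic objectives.*

*Proof* Only the lower bound is left to prove. We first find a vector $e$ and a constant $a_0>0$ with the following property. For every small $s>0$ there are a unit vector $v$ and a vector $d$ with $\|d\|\le2$ such that
$$\langle v,u\rangle\langle e,u\rangle\le0\ \ \forall u\in\mathcal C,\qquad\langle v,d\rangle\langle e,d\rangle\ge a_0s,\qquad r(d)\le s^{1/\gamma}/a_0.\tag{9}$$

Let $V=\mathcal C\cap(-\mathcal C)$ and $\mathcal C_0=\mathcal C\cap V^\perp$, so that $\mathcal C=V\oplus\mathcal C_0$. Since $\mathcal C_0$ is pointed, there is $e_0\in V^\perp$ with $\langle e_0,u\rangle\ge\|u\|$ on $\mathcal C_0$. In particular, $\langle e_0,u\rangle\ge0$ on $\mathcal C$.

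*Case 1: $\gamma=1$.* If $\mathcal C$ is a subspace, choose unit vectors $d_0\in\mathcal C$ and $v\in\mathcal C^\perp$, and put $e=d_0$.

If $\mathcal C$ is not a subspace, then $\mathcal C_0\ne\{0\}$. Also $\dim V^\perp\ge2$, because $\mathcal C$ is not a half-space. The unit sphere of $V^\perp$ is therefore connected. It meets $\mathcal C_0$ without being contained in it, so it contains a point $d_0$ of the boundary of $\mathcal C_0$ in $V^\perp$. Let $v\in V^\perp$ be a unit outer normal at $d_0$, and put $e=e_0$.

In both situations the first relation in (9) holds, $\langle v,d_0\rangle=0$, and $\langle e,d_0\rangle\ge1$. Take $d=d_0+sv$. Then $\langle v,d\rangle=s$ and $r(d)\le\|A\|s$, and $\langle e,d\rangle\ge1/2$ for small $s$. This proves (9).

*Case 2: $\gamma<1$.* Put $e=e_0$ and $\varepsilon=s^{1/\gamma}$, and let $d$ attain $E(\varepsilon)$. Both $r$ and $\operatorname{dist}(\cdot,\mathcal C)$ are invariant under translation by $V$, so we may assume $d\in V^\perp$. By (7) and (8), for small $s$,
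$$\tfrac12as\le E(\varepsilon)\le\kappa_E\,s\,\|d\|^{1-\gamma}.$$
Hence $\|d\|\ge a_1$ for a constant $a_1>0$.

Let $\bar d=\Pi_{\mathcal C}(d)\in\mathcal C_0$ and $v=(d-\bar d)/E(\varepsilon)$. Then $\langle v,u\rangle\le0$ on $\mathcal C$ and $\langle v,d\rangle=E(\varepsilon)$. For small $s$,
$$\langle e,d\rangle\ge\|\bar d\|-\|e\|E(\varepsilon)\ge a_1-(1+\|e\|)E(\varepsilon)\ge a_1/2 .$$
This proves (9) again.

We now construct the objective. Put $t=(M-\|H\|)/(2\|e\|)$. For small $\alpha$, take $v,d$ from (9) with $s=5\alpha/(ta_0)$, and define a symmetric matrix $R$ by
$$u^TRu=\alpha\|u\|^2-t\langle v,u\rangle\langle e,u\rangle .$$
Choose a quadratic polynomial $f$ whose gradient and Hessian at $x^*$ give $\nabla_xL(x^*,\lambda^*,\mu^*)=0$ and $B=R-H$. For small $\alpha$ we have $\|B\|\le M$, and (9) gives (3). Thus $f\in\mathcal F(\alpha)$. On the other hand,
$$Q_c(d)\le d^TRd+c\,r(d)^2\le-\alpha+c\,s^{2/\gamma}/a_0^2 .$$
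By Theorem 2.1, $c^*(f)\ge a_0^2\alpha s^{-2/\gamma}$. This is a positive constant times $\alpha^{-\theta}$. □

## 3 On the penalty exponent

We now determine the possible values of $\theta$. The first lemma is a known error bound, obtained by facial reduction [9,10,16].

**Lemma 3.1** *We have $\gamma\ge2^{-\nu}$. If some $d\in\mathcal C$ is mapped by $A$ into the interior of every nonpolyhedral factor of $D$, then $\gamma=1$.*

*Proof* We use induction on $\nu$, for all systems of the form
$$A_0d\in P,\qquad A_id\in K_i\quad(i=1,\dots,\nu),$$
where $P$ is a polyhedral cone and the $K_i$ are second-order cones. Hoffman's bound [8] gives $\operatorname{dist}(d,\mathcal C_P)\le\kappa\operatorname{dist}(A_0d,P)$ for $\mathcal C_P=\{d\mid A_0d\in P\}$. This settles $\nu=0$.

Suppose some $d_0\in\mathcal C_P$ satisfies $A_id_0\in\operatorname{int}K_i$ for all $i$. For a sufficiently large constant $\kappa$, we have $\Pi_{\mathcal C_P}(d)+\kappa r(d)d_0\in\mathcal C$ for all $d$. Hence $\gamma=1$.

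Otherwise, separation gives $s_i\in K_i$, not all zero, with $\sum_i\langle s_i,A_id\rangle\le0$ on $\mathcal C_P$. Say $s_1\ne0$. For $\|d\|\le1$ put $z_i=\Pi_{K_i}(A_id)$. Hoffman's bound gives
$$0\le\langle s_1,z_1\rangle\le\sum_i\langle s_i,z_i\rangle\le\kappa r(d).$$
By Lemma 2.1(a), $\operatorname{dist}(A_1d,K_1\cap\{s_1\}^\perp)\le\kappa r(d)^{1/2}$.

Replace $K_1$ by the polyhedral cone $K_1\cap\{s_1\}^\perp$. The solution set is unchanged, and the new residual is at most $\kappa r(d)^{1/2}$ on the unit ball. The induction hypothesis completes the proof. □

Tangent cone conditions are known to be closely tied to Lipschitz error bounds [1]. Here a test at one point suffices, and its failure forces a jump in the exponent.

**Theorem 3.1** *Let $d_0$ be any point in the relative interior of $\mathcal C$. If*
$$\{d\mid Ad\in T_D(Ad_0)\}=\operatorname{span}\mathcal C,\tag{10}$$
*then $\theta=1$. Otherwise $\theta$ is rational and*
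$$3\le\theta\le2^{\nu+1}-1 .$$

*Proof* Rationality follows from (7), and the upper bound from Lemma 3.1. Put $W=\operatorname{span}\mathcal C$ and $T=T_D(Ad_0)$. The inclusion $AW\subset T$ always holds, since $d_0$ is a relative interior point.

Suppose (10) fails, and choose $u\notin W$ with $Au\in T$. As $s\downarrow0$, Lemma 2.1(b) gives $r(d_0+su)=O(s^2)$; the polyhedral factors contribute nothing for small $s$. But
$$\operatorname{dist}(d_0+su,\mathcal C)\ge s\operatorname{dist}(u,W).$$
By (8), $\gamma\le1/2$, that is, $\theta\ge3$.

Suppose (10) holds. The function $d\mapsto\operatorname{dist}(Ad,T)$ is continuous, positively homogeneous and invariant under translation by $W$. It vanishes only on $W$. Since $D\subset T$,
$$\operatorname{dist}(d,W)\le\kappa\operatorname{dist}(Ad,T)\le\kappa r(d).$$
It therefore suffices to prove $\operatorname{dist}(d,\mathcal C)\le\kappa r(d)$ for $d\in W$.

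Let $\Phi$ be the smallest face of $D$ containing $Ad_0$. Then $Ad_0$ lies in the relative interior of $\Phi$, and $A\mathcal C\subset\Phi$. Each factor of $\Phi$ is the whole corresponding factor of $D$, a subspace, or a boundary ray of a second-order cone. In each case we have
$$\operatorname{dist}(w,\Phi)=\operatorname{dist}(w,D)\qquad\forall w\in\operatorname{span}\Phi .$$
For a boundary ray, this holds because the opposite ray lies in the polar cone.

Choose $\rho>0$ with $\mathbb B(Ad_0,\rho)\cap\operatorname{span}\Phi\subset\Phi$. For $d\in W$ it follows that $A(d+r(d)d_0/\rho)\in\Phi$. Hence $\operatorname{dist}(d,\mathcal C)\le r(d)\|d_0\|/\rho$. □

**Remark 3.1** Lemma 3.1 gives $\theta=1$ under strict complementarity, since then $\nu=0$. It also gives $\theta=1$ under the strict Robinson condition, which says that $A\mathbb R^n-D$ is the whole space. If $\nu=1$, then $\theta\in\{1,3\}$, and (10) decides which value occurs.

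The next construction uses Reznick's mediated sets [12]. Their connection with second-order cones was exploited by Magron and Wang [11].

**Theorem 3.2** *Every rational number $\theta\ge3$ is the penalty exponent of a problem with linear constraints to which Theorem 2.3 applies. For each $J$, the value $2^{J+1}-1$ occurs with $J$ three-dimensional cones.*

*Proof* Let $N\ge2$ be an integer. Let $I\subset\{1,\dots,N-1\}$ be nonempty, and suppose each $k\in I$ is the midpoint of two elements $k^-<k^+$ of $I\cup\{0,N\}$. Take variables $x_0$ and $x_k$ for $k\in I$, and set $x_N=0$. For $k\in I$, impose that
$$g_k(x)=(x_{k^-}+x_{k^+},\ x_{k^-}-x_{k^+},\ 2x_k)$$
lie in the second-order cone. Equivalently, $x_{k^\pm}\ge0$ and $x_k^2\le x_{k^-}x_{k^+}$. Let $x^*=0$ and $\lambda^*=0$, so that $H=0$.

Put $p=\min I$. We claim that $\mathcal C$ is the nonnegative $x_0$-axis and that $\gamma=p/N$.

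Let $\|x\|\le1$ and $r(x)\le\varepsilon$, where $0<\varepsilon\le1$. Put $b_k=|x_k|+\varepsilon$ for $k\in I\cup\{0,N\}$. Each triple $(x_{k^-},x_{k^+},x_k)$ is within $\varepsilon$, coordinatewise, of a triple satisfying the constraint. Hence $|x_k|\le\varepsilon+\sqrt{b_{k^-}b_{k^+}}$, and so
$$b_k\le3\sqrt{b_{k^-}b_{k^+}}\qquad(k\in I).$$
Define $u_k=\log(b_k/\varepsilon^{k/N})-2k(N-k)$. For $k\in I$,
$$u_k\le\frac{u_{k^-}+u_{k^+}}2+\log3-2(k^+-k)^2<\frac{u_{k^-}+u_{k^+}}2 .$$
The maximum of $u$ is therefore attained at $0$ or $N$. Since $u_0\le\log2$ and $u_N=0$, we obtain
$$|x_k|\le\kappa\varepsilon^{k/N}\le\kappa\varepsilon^{p/N}\qquad(k\in I).$$
Also $x_0\ge-\varepsilon$, because $p^-=0$. The nonnegative $x_0$-axis is feasible, so it equals $\mathcal C$, and $\gamma\ge p/N$.

For the reverse inequality, take $x_k=s^k$ for $k\in I\cup\{0\}$ with $s\downarrow0$. All constraints would hold if $x_N$ were $s^N$. Thus $r(x)=O(s^N)$, while $\operatorname{dist}(x,\mathcal C)\ge s^p$. This proves the claim. Since $\mathcal C$ is a ray in dimension at least two, Theorem 2.3 applies.

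Given integers with $2\le2p\le N$, take $I=\{p,\dots,N-1\}$. Use the pair $(0,2p)$ for $k=p$ and the pair $(k-1,k+1)$ for $k>p$. This gives $\theta=2N/p-1$, which ranges over all rationals at least $3$.

Finally, take $N=2^J$ and $I=\{1,2,4,\dots,2^{J-1}\}$, with the pairs $(0,2k)$. This gives $\theta=2^{J+1}-1$. □

If only the existence of a saddle point at $x^*$ matters, one may change the multiplier. This lowers the worst exponent.

**Theorem 3.3** *There is $\tilde\kappa$, independent of $\alpha\in(0,1]$ and $f\in\mathcal F(\alpha)$, such that $x^*$ has a KKT multiplier $(\lambda,\mu)$ for which $(x^*,\lambda,\mu)$ is a local saddle point of $\mathcal L_c$ for all $c\ge\tilde\kappa\,\alpha^{1-2^J}$.*

*Proof* If $\nu<J$ or $\theta=1$, keep $(\lambda^*,\mu^*)$ and apply Theorem 2.2 and Lemma 3.1.

Otherwise $g(x^*)=0$ and $\lambda^*=0$. By Lemma 3.1, no $d\in\ker\nabla h(x^*)$ satisfies $\nabla g(x^*)d\in\operatorname{int}\mathcal K$. Separation gives $s\in\mathcal K\setminus\{0\}$ and $\xi$ with $\nabla g(x^*)^Ts=\nabla h(x^*)^T\xi$.

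For every $\tau>0$, the pair $(\tau s,\mu^*+\tau\xi)$ is a KKT multiplier. Its critical cone is still $\mathcal C$, and its sigma-term is zero. Its cone $D$ is independent of $\tau$ and has at most $J-1$ nonpolyhedral factors. Thus its exponent satisfies $\theta'\le2^J-1$.

The new Hessian of the Lagrangian is $B+\tau B'$, where $B'$ does not depend on $f$ or $\tau$. Take $\tau=\alpha/(2+2\|B'\|)$. Then the new Hessian has norm at most $M+1$ and satisfies (3) with modulus $\alpha/2$. By Lemma 2.3, the corresponding $Q_c$ is positive on the unit sphere for $c\ge\kappa(\alpha/2)^{-\theta'}$, with $\kappa$ independent of $\tau$ and $f$. Lemma 2.2(a) finishes the proof. □

For a single cone, a suitable multiplier therefore always achieves $c=O(1/\alpha)$, although a prescribed multiplier may require order $\alpha^{-3}$.

The following example shows that Theorem 3.3 is sharp, and that the radius in Theorem 2.2 cannot be improved in general. Its constraints form a repeated-squaring chain of the kind used in [16].

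**Example 3.1** For $0<\alpha\le1/2$, consider the problem in the variables $x_0,\dots,x_{J+1}$ with
$$f(x)=2x_{J+1}+\frac\alpha2x_0^2-x_0x_1,\qquad g_j(x)=(x_0+x_{j+1},\ x_0-x_{j+1},\ 2x_j)\quad(j=1,\dots,J).$$
The point $(1,\frac12,\dots,\frac12)$ is strictly feasible.

At $x^*=0$, stationarity reads $\sum_j\langle\lambda_j,g_j(x)\rangle=2x_{J+1}$ for all $x$. Testing with $x=(1,0,\dots,0)$ shows that each $\lambda_j$ is a multiple of $(1,-1,0)$. Comparing coefficients then gives the unique multiplier
$$\lambda_J^*=(1,-1,0),\qquad\lambda_j^*=0\quad(j<J).$$
Hence $\nu=J-1$, and $\mathcal C$ is the nonnegative $x_0$-axis. Condition (3) holds with modulus $\alpha$, and $\|B\|\le2$.

Take $d_0=1$, $d_j=\alpha^{2^{j-1}}$ for $1\le j\le J$, and $d_{J+1}=0$. Only the last block contributes to $r(d)$, and $Q_c(d)=-\alpha+4c\,\alpha^{2^J}$. Therefore
$$c^*(f)\ge\tfrac14\alpha^{1-2^J}.$$
Together with Theorems 2.2 and 3.1, this gives $\theta=2^J-1$. For $\alpha=1/2$ we obtain $c^*(f)\ge2^{2^J-3}$.

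Moreover, the point $x=t(1,\alpha,\alpha^2,\alpha^4,\dots,\alpha^{2^J})$ is feasible for $t>0$ and has norm at most $2t$. For $t=5\alpha^\theta$,
$$f(x)=2t\alpha^{2^J}-\tfrac12\alpha t^2<0 .$$
So the saddle point inequality fails on $\mathbb B(0,10\alpha^\theta)$ for every $c$.

## 4 On global saddle points

Let $f^*$ be the optimal value of (1) and $S^*$ its solution set. Put
$$\operatorname{res}(x)=\big(\|h(x)\|^2+\operatorname{dist}^2(g(x),\mathcal K)\big)^{1/2}.$$
As in [17, Theorem 3.1], assume that $S^*\neq\emptyset$, that $f$ is bounded below, and that
$$\{x\mid f(x)\le f^*+\varepsilon_0,\ \operatorname{res}(x)\le\varepsilon_0\}\ \text{ is bounded for some }\varepsilon_0>0.\tag{11}$$
For $\delta>0$, define the margin
$$\eta(\delta)=\min\Big\{1,\ \inf_{\operatorname{dist}(x,S^*)\ge\delta}\max\{f(x)-f^*,\operatorname{res}(x)\}\Big\}.$$
It is positive. Otherwise (11) would give a bounded sequence, staying at distance at least $\delta$ from $S^*$, whose cluster points belong to $S^*$.

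Suppose that one pair $(\lambda^*,\mu^*)$ satisfies the KKT conditions and (3) at every point of $S^*$. By Theorem 2.2 the solutions are isolated, so the compact set $S^*$ is finite. At the $i$th solution, let $\bar\kappa_i\alpha_i^{-\theta_i}$ and $\delta_i$ be the parameter and the radius given by Theorem 2.2. Put
$$\eta=\eta(\min_i\delta_i),\qquad\Lambda=\|(\lambda^*,\mu^*)\|,\qquad\Delta=f^*-\inf f .$$

**Theorem 4.1** *Under these assumptions, let*
$$c>\max\Big\{\max_i\bar\kappa_i\alpha_i^{-\theta_i},\ \frac{\Lambda^2}\eta,\ \frac{4(\Delta+\eta)}{\eta^2}\Big\}.$$
*Then $\min_x\mathcal L_c(x,\lambda^*,\mu^*)=f^*$, and the set of minimizers is $S^*$. Thus $(\lambda^*,\mu^*)$ supports an exact penalty representation, and $(x^*,\lambda^*,\mu^*)$ is a global saddle point of $\mathcal L_c$ for every $x^*\in S^*$.*

*Proof* On $S^*$ the function equals $f^*$. At all other points within distance $\min_i\delta_i$ of $S^*$, it exceeds $f^*$ by Theorem 2.2.

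Applying $\Lambda t\le\Lambda^2/c+ct^2/4$ in (2) gives
$$\mathcal L_c(x,\lambda^*,\mu^*)\ge f(x)+\frac c4\operatorname{res}(x)^2-\frac{\Lambda^2}c>f(x)+\frac c4\operatorname{res}(x)^2-\eta .$$
At each remaining point, either $f(x)\ge f^*+\eta$ or $\operatorname{res}(x)\ge\eta$. In the first case the right side is at least $f^*$. In the second it is at least $f^*-\Delta+c\eta^2/4-\eta>f^*$. □

**Remark 4.1** The lower bound of Theorem 2.3 persists under the assumptions of this section. Add $t\|x-x^*\|^4$ to the quadratic objective constructed there. For large $t$, the new objective is coercive and $x^*$ is the unique solution. The value $c^*(f)$ is unchanged, by Theorem 2.1. Every global saddle point is a local one, so the global parameter for this multiplier is also at least $\underline\kappa\alpha^{-\theta}$. We do not claim that the two terms involving $\eta$ in Theorem 4.1 are sharp.
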